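\documentclass[11pt]{article}

\usepackage[UKenglish]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\usepackage{charter}
\usepackage{stmaryrd}
\usepackage[margin=22mm]{geometry}

\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\prv}{\mathsf{prev}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\form}[1]{\llbracket #1\rrbracket}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
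\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textsc{Proof}\quad}{\hfill$\square$\par\medskip}

\title{From runs back to rules:\\ Finite games whose equilibria need almost perfect recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite game rules can generate infinitely many runs. We ask whether a finite summary of the runs always suffices for playing some approximate equilibrium, and show that there may be almost nothing a player can forget. For every $\delta>0$ we construct $\varepsilon>0$ and a finite two-player game with chance moves, private signals and unobserved actions, which has the following property. If neither player can gain more than $\varepsilon$ in round $2m$, then each player's memory after round $m$ determines all her signals so far, with probability at least $1-\delta$. This follows from a universality theorem: for any log-space computable sequence of bounded-degree polynomials over $\FF$, some finite game makes the players evaluate these polynomials on their signals, with high probability, in every sufficiently accurate equilibrium. We also show that equilibrium payoffs of such games need not converge as the horizon grows, and that it is undecidable, given a game and $\varepsilon$, whether finite-memory players can be in $\varepsilon$-equilibrium in every round.
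\end{abstract}

\section{Introduction}

\subsection{Finite summaries of the runs}

\cite{LW15} separate two readings of an information set. As part of the \emph{rules}, it records what the game tells a player at a state. As part of the \emph{runs}, it records what she cannot tell apart during play, and it has to be computed from the rules and from assumptions about the players. When finite rules contain cycles, the runs form an infinite structure. Li and Wang observe that a player who learns more in the runs has no reason to keep to a strategy which is uniform over the information sets of the rules. They end by asking whether the runs are always regular modulo epistemic bisimulation, in which case a finite object could stand in for them.

For iterated updates in general, no finite bisimulation quotient need exist \citep{Sadzik06}. However, a game theorist needs much less than such a quotient. One equilibrium is enough, it may be approximate, and mistakes on unlikely histories do little harm. This suggests the following strategic form of the question.

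\begin{quote}
Given finite rules with chance probabilities and rewards, and given $\varepsilon>0$, can we add a finite amount of book-keeping to the rules so that some profile of uniform strategies is an $\varepsilon$-equilibrium of the runs, for all long horizons?
\end{quote}

There is a reason for hope: a single player with a long-run average objective always has an $\varepsilon$-optimal strategy with finite memory \citep{CSZ22}. We show that the answer is negative for two players, even in a very restricted class of games. In each round, chance moves a finite Markov chain and sends each player a private signal. The players then choose actions. Actions affect only the rewards of that round, and no player sees the rewards or the other's actions. For these games we prove the following.

\begin{itemize}
\item \textbf{Universality} (Theorem~\ref{th.univ}). Take polynomials $p_n$ over $\FF$ in $n$ variables, of bounded degree and computable in space $O(\log n)$. There is one finite game in which, for every $n$, every sufficiently accurate equilibrium of round $n$ makes the players evaluate $p_n$ on their own signals with high probability. The required accuracy does not depend on $n$.
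\item \textbf{Almost perfect recall} (Theorem~\ref{th.recall}). For every $\delta>0$ there is a game in which any such equilibrium of round $2m$ makes each player remember her first $m$ signals exactly, with probability at least $1-\delta$. With signal alphabet $\Sigma$ she needs $(1-\delta)|\Sigma|^m$ memory states after round $m$. This is optimal up to the factor $1-\delta$, since $|\Sigma|^m$ states suffice for an exact equilibrium.
\item \textbf{No limit payoffs} (Corollary~\ref{co.payoff}). The equilibrium payoffs of the $T$-round game can oscillate between almost $0$ and almost $1$ as $T$ grows.
\item \textbf{Undecidability} (Theorem~\ref{th.undec}). No algorithm decides, given a game and $\varepsilon$, whether some finite-memory profile is an $\varepsilon$-equilibrium of every round.
\end{itemize}

The lower bound allows randomised memory and a free clock, and it measures deviations only by their expected gain. The games are large and their constants $\varepsilon$ are small. We make no attempt to optimise either.

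\subsection{The basic ideas behind the construction}

It would not be enough to reward the players for a difficult joint computation, since they might settle in an equilibrium where neither tries. We have to exclude all the easy equilibria. There are four steps.

\begin{enumerate}
\item Chance secretly chooses a \emph{mode}, which fixes how the two signal streams are related. Each stream alone is uniformly random in every mode. A player must therefore use one function of her signals in all modes, and the rewards can compare this function with its shifts, its averages and its values at related points.
\item With quadratic rewards, approximate equilibria become approximate fixed points of any map $F$ built from these operations.
\item We let $F$ push functions along a path, so that it has approximate fixed points only near the far end. For this, $F$ must recognise the vertices of the path and find their neighbours, with a number of operations independent of $n$.
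\item The $k$th vertex is a polynomial which records the first $k$ steps of a reversible computation. The correctness of such a record can be expressed by a fixed number of polynomial identities. So there is just one path, and its far end records the whole computation.
\end{enumerate}

\subsection{Related work}

\begin{itemize}
\item \cite{Sadzik06} shows that iterated product update need not stabilise modulo bisimulation, and \cite{KR17} show that periodicity is undecidable when updates may change facts. These results concern exact knowledge of all orders. They do not say what has to be remembered for approximately rational play.
\item Besides the single-player theorem of \cite{CSZ22}, there are finite-window approximations for partially observable games under additional assumptions \citep{SM26,JK26}. On the negative side, the classical example is the Big Match, where finite automata are not enough. There, however, a clock and one bit of memory suffice \citep{HIN18}. We know of no earlier fixed finite game in which every sufficiently accurate equilibrium must retain essentially the whole signal history.
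\item \cite{ST18,ST22} construct Bayesian games on infinite type spaces without measurable approximate equilibria. Each of our rounds is a finite game and has an exact equilibrium. Our difficulty is to control these equilibria for all $n$ with one finite set of rules.
\item \cite{Z16} and \cite{RZ20} give stochastic games with signals whose values or equilibrium payoffs do not converge. Their players influence the state, while ours do not.
\item Several ingredients are borrowed. Maps which push points along a path go back to \cite{LS85} and \cite{HPV89}, and \cite{R16} combines them with error-correcting codes and local checks. Turning fixed points into equilibria by imitation follows \cite{MT05} and \cite{B16}. We also use self-correction and low-degree testing \citep{BLR93,AKKLR05}, reversible simulation by Euler tours \citep{LMT00}, the description of paths by linear equations modulo $2$ \citep{KW93}, and the Fourier argument for the inner product \citep[cf.][]{CG88}. Our contribution is to carry out all the checks with a fixed finite-state source, on histories of unbounded length.
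\end{itemize}

\paragraph{Structure of the paper} Section~\ref{sec.games} defines the games and the players' memory. Section~\ref{sec.lang} introduces a language of terms and turns its fixed points into equilibria. Section~\ref{sec.trail} constructs the map which follows a path, and Section~\ref{sec.comp} encodes computations as paths. Section~\ref{sec.main} proves the main results. Section~\ref{sec.con} lists some open questions.

\section{Games and memory}
\label{sec.games}

We first describe the rules, and then our assumptions about the players.

\begin{definition}[Source and game]
A \emph{source} consists of a finite set $S$ of states, an initial state $s_0$, a finite alphabet $\Sigma$, and for each state a probability distribution on $S\times\Sigma\times\Sigma$. A \emph{game} adds finite action sets $A_1,A_2$ and rewards $U_i:S\times A_1\times A_2\to[0,1]$.

In round $n\geq1$, chance draws a state $s_n$ and two signals from the distribution at $s_{n-1}$. Each player sees her own signal and chooses an action. Player $i$ earns $U_i$ at $s_n$ and the chosen actions. A player observes nothing except her own signals and actions.
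\end{definition}

Such a game gives a finite game structure in the sense of \cite{LW15}, in which chance, player 1 and player 2 move in turn. The game information tells a player only which actions she has. In the observation model she distinguishes her own actions, identifies all actions of her opponent, and distinguishes chance moves by her signal. There is no initial uncertainty. Two histories of equal length are then indistinguishable for her in the run model iff they contain the same signals and actions of hers.

A \emph{strategy} assigns a lottery over actions to each of her information sets in the runs. Write $w,w'\in\Sigma^n$ for the signal words of players 1 and 2 in round $n$. Given the moves of chance, the two actions in round $n$ are independent, and their laws depend only on $w$ and on $w'$ respectively. These laws can be chosen freely and separately for each round.

\begin{definition}[Regret]
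The \emph{regret} of a strategy profile in round $n$ is the largest amount by which one player can raise her expected reward in that round by changing her strategy.
\end{definition}

In the \emph{$T$-round game} a player's payoff is her expected average reward over the first $T$ rounds. A player can improve in all rounds at once. Hence, in an $\varepsilon$-equilibrium of this game,
\begin{equation}\label{eq.sum}
\text{the regrets of rounds $1,\dots,T$ sum to at most }2\varepsilon T.
\end{equation}
By Nash's theorem there is a profile with regret $0$ in every round, in which the lotteries depend only on the signal words.

\begin{definition}[Memory scheme]
A \emph{memory scheme} for player $i$ consists of finite sets $M_0,M_1,\dots$, an initial element of $M_0$, and for each $n\geq1$ a map from $M_{n-1}\times\Sigma$ to lotteries over $M_n\times A_i$. It has \emph{finite memory} if the sizes $|M_n|$ are bounded. It is an \emph{automaton} if the sets and maps do not depend on $n$.
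\end{definition}

A memory scheme implements a strategy in the obvious way. The next proposition explains why a lower bound on memory rules out every finite rewriting of the rules. A \emph{presentation} of a game is a finite game structure, with an observation model and a single initial state, whose run model has the same histories and the same indistinguishability relations for both players. A strategy is \emph{uniform} for a presentation if it depends only on the information pieces which the current state gives to the player.

\begin{proposition}\label{pr.uniform}
A strategy which is uniform for some presentation is implemented by an automaton.
\end{proposition}

\begin{proof}
The player keeps the set of states of the presentation reached by the histories in her current information set. This set can be updated from her action and her next signal. Indistinguishable histories of a run model give her the same information pieces, so the set determines her lottery.
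\end{proof}

\section{Language and semantics}
\label{sec.lang}

In this section we fix the source and introduce a language for conditions on strategies. We then show that rewards can enforce any fixed-point equation of the language.

\subsection{The source}

Fix $d\geq1$, and let $h=d(d+3)$ and $\Sigma=\FF^h$. A word $w\in W_n=\Sigma^n$ consists of $h$ \emph{tracks} in $\FF^n$, with positions $0,\dots,n-1$ in order of arrival. We group the tracks into $d+3$ \emph{blocks}
$$w=(x,y,z^1,\dots,z^{d+1}),$$
each in $V_n=(\FF^n)^d$. The tracks of $x$ are $x^1,\dots,x^d$, and similarly for $y$. We put $z^J=\sum_{j\in J}z^j$ for $J\subseteq\{1,\dots,d+1\}$.

A \emph{substitution} $\pi:V_n\times V_n\to V_n$ applies one function $\FF^d\times\FF^d\to\FF^d$ at position $0$, and a second such function at each later position. There are finitely many substitutions. Below, \emph{fresh} bits are fair and independent of everything else.

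\begin{definition}[Modes]
In round 1, chance chooses one of the following modes uniformly at random, and keeps it for ever.
\begin{itemize}
\item \emph{Copy modes.} The word $w$ is uniformly random. Each track of $w'$ is either fresh or a copy of a prescribed track of $w$, and no track is copied twice. There is one mode for each such prescription. The mode with $w'=w$ is called $\id$.
\item \emph{Query modes}, one for each substitution $\pi$ and each non-empty $J$. The word $w$ is uniformly random, $x'=\pi(x,y)+z^J$, and the other blocks of $w'$ are fresh.
\item \emph{Delay modes}, two for each $j\leq d$. In the first, $w$ is uniformly random, and $w'$ is $w$ with $x^j$ replaced by $(e,x^j_0,\dots,x^j_{n-2})$, where $e$ is a fresh bit. In the second, the roles of the players are exchanged.
\end{itemize}
The state records the mode, the first pair of signals and the latest pair of signals.
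\end{definition}

This is a source with finitely many states. Two properties are immediate.
\begin{description}
\item[(S1)] In every mode, each of $w$ and $w'$ is uniformly distributed on $W_n$.
\item[(S2)] Given the mode and $w$, the letters of $w'$ are independent. The law of $w'_k$ is determined by the mode, by the letters of $w$ at positions $k-1,k,k+1$, and by whether $k$ is the first or last position.
\end{description}

\subsection{Terms}

For a mode $\lambda$, a weight $\chi:S\to\RR$ and a function $g:W_n\to\RR$, put
$$(K_{\lambda,\chi}\,g)(w)=\E\bigl[\chi(s_n)\,g(w')\bigm| w,\ \text{mode }\lambda\bigr].$$
These operators take the place of the knowledge modality. We omit $\chi$ when it is constantly $1$.

\begin{definition}[Terms]
Given variables $f^1,\dots,f^r$, the \emph{terms} are defined by
$$g\ ::=\ f^j\ \mid\ \varphi(g,\dots,g)\ \mid\ K_{\lambda,\chi}\,g,$$
where $\varphi$ ranges over locally Lipschitz real functions of any arity, constants included. An \emph{input} in round $n$ is a function $f:W_n\to[-1,1]^r$. The value $g(f):W_n\to\RR$ is defined recursively, with $\varphi$ applied pointwise.
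\end{definition}

Norms are $L^2$ norms for the uniform distribution on $W_n$, summed in squares over coordinates. We write $\|\cdot\|_1$ for the $L^1$ norm, $\clip$ for the projection of $\RR$ onto $[-1,1]$, and $t^+=\max(t,0)$.

By (S1) and Jensen's inequality, $K_{\lambda,\chi}$ has norm at most $\max|\chi|$ on $L^2$ and on $L^\infty$. By induction, \emph{each term has bounded values and is Lipschitz in $f$, with constants independent of $n$}. A term is \emph{scalar} if its values are constant functions. Copy modes let us average over any set of tracks. In particular, means and inner products of terms are scalar terms.

\subsection{From terms to rewards}

\begin{lemma}\label{le.impl}
Let $F=(F^1,\dots,F^r)$ be terms with values in $[-1,1]$, and let $G=(G^1,\dots,G^h)$ be terms. There is a constant $C$ such that for every $\mu\in(0,1]$ there is a game over our source, in which each action determines an \emph{estimate} in $\RR^h$, with the following properties for all $n$.
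\begin{enumerate}
\item[(a)] If a profile has regret at most $\varepsilon$ in round $n$, then there is an input $f$ with $\|F(f)-f\|\leq C(\sqrt\varepsilon+\mu)$. Moreover, each player's estimate is within $C(\sqrt\varepsilon+\mu)$, in $L^2$, of the value of $G(f)$ at her own word.
\item[(b)] If $F(f)=f$, then regret at most $C\mu^2$ is achieved in round $n$ when each player applies a fixed function, independent of $n$, to the values at her word of the subterms of $F$ and $G$ on $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K_{\id}$ is the identity, we may assume that all $F^j$ and $G^j$ begin with $K_{\id}$. Let $\Theta$ be the set of their subterms which begin with an operator, and write $\theta=K_{\lambda_\theta,\chi_\theta}g_\theta$ for $\theta\in\Theta$. For $a\in\RR^\Theta$ and a subterm $g$, define a number $\hat g(a)$ by
$$\hat f^j(a)=\clip(a_{F^j}),\qquad \hat\theta(a)=a_\theta,$$
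and by applying the functions $\varphi$ as they stand. By induction on subterms, choose compact intervals $I_\theta$ which contain $\chi_\theta(s)\hat g_\theta(a)$ whenever $a_{\theta'}\in I_{\theta'}$ for all proper subterms $\theta'\in\Theta$ of $\theta$.

Both players choose from a finite grid of mesh $\mu$ in $\prod_\theta I_\theta$. The estimate of an action $a$ is $(a_{G^1},\dots,a_{G^h})$. When the players choose $a$ and $a'$, their losses are
$$\ell_1=\sum_\theta\one[\text{mode}=\lambda_\theta]\,\bigl(a_\theta-\chi_\theta(s)\hat g_\theta(a')\bigr)^2,\qquad
\ell_2=\one[\text{mode}=\id]\,\sum_\theta(a'_\theta-a_\theta)^2.$$
The rewards are the negated losses, rescaled into $[0,1]$ independently of $\mu$. Constants in $O(\cdot)$ below do not depend on $n$, $\mu$ or $\varepsilon$.

For (a), put $\kappa=\sqrt\varepsilon+\mu$ and
$$\alpha(w)=\E[a\mid w],\qquad m_\theta(w)=\E[\chi_\theta(s_n)\hat g_\theta(a')\mid w,\ \text{mode }\lambda_\theta].$$
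By (S1), the pairs $(w,a)$ and $(w',a')$ each have the same law in all modes. So, up to a fixed factor and a summand which she cannot influence, the expected loss of player 1 is $\|a-m(w)\|^2$. Likewise that of player 2 is $\|a'-\alpha(w')\|^2$. Each can make her quantity $O(\mu^2)$ by rounding. Therefore
$$\|a-m(w)\|=O(\kappa),\qquad \|a'-\alpha(w')\|=O(\kappa).$$
The first bound gives $\|\alpha-m\|=O(\kappa)$ by Jensen's inequality, and hence $\|a-\alpha(w)\|=O(\kappa)$. Since $\hat g_\theta$ is Lipschitz on the box, the second bound then gives
\begin{equation}\label{eq.gate}
\|\alpha_\theta-K_{\lambda_\theta,\chi_\theta}(\hat g_\theta\circ\alpha)\|=O(\kappa).
\end{equation}
Let $f^j=\clip(\alpha_{F^j})$. We claim that $\|\hat g\circ\alpha-g(f)\|=O(\kappa)$ for every subterm $g$. For variables this holds by definition, for $\varphi$ by the Lipschitz property, and for operators by (\ref{eq.gate}). Taking $g=F^j$ and $g=G^j$ proves (a).

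For (b), let $\alpha^*_\theta=\theta(f)$. Since $F(f)=f$, induction gives $\hat g\circ\alpha^*=g(f)$ for all subterms, and $\alpha^*$ takes values in the box. Let each player round $\alpha^*$ at her own word to the grid, by the same rule. Then $\ell_2=0$, and both $a$ and $m(w)$ are within $O(\mu)$ of $\alpha^*(w)$. So the regret is $O(\mu^2)$.
\end{proof}

\section{Following a trail}
\label{sec.trail}

We now construct a map whose approximate fixed points all lie near the end of a given path. Some of the $r$ coordinates are designated as \emph{tags}, and we write $[f,g]=\sum_{j\text{ a tag}}\E[f^jg^j]$.

\begin{definition}[Trail]
A \emph{trail} gives, for each $n$, inputs $b_0,\dots,b_N$, where $N$ depends on $n$, such that $[b_k,b_l]$ is $1$ for $k=l$ and $0$ otherwise. Put $b_k=b_0$ for $k<0$ and $b_k=b_N$ for $k>N$, and let $\gamma$ be the piecewise linear curve with $\gamma(k)=b_k$ for $k\in\ZZ$.

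We require a number $\zeta>0$, scalar terms $\rho_0,\rho_1$ with values in $[0,1]$, and tuples of terms $\nxt,\prv,v_0,v_1$ whose values are inputs. They must be independent of $n$ and satisfy:
\begin{description}
\item[(Start)] $b_0$ is the value of a fixed tuple of terms without variables;
\item[(Step)] $\nxt(b_k)=b_{k+1}$ and $\prv(b_k)=b_{k-1}$ for $0\leq k\leq N$;
\item[(Sound)] if $\rho_i(f)>0$, then $v_i(f)\in\{b_0,\dots,b_N\}$;
\item[(Read)] if $0\leq k\leq N$, $|t-k|\leq\frac12$ and $\|f-\gamma(t)\|\leq\zeta$, then $\rho_i(f)=1$ and $v_i(f)=b_k$ for some $i$.
\end{description}
\end{definition}

\begin{lemma}\label{le.trail}
For every trail there are $\eta>0$ and terms $F=(F^1,\dots,F^r)$ with values in $[-1,1]$ such that, for all $n$, we have $F(b_N)=b_N$, and $\|F(f)-f\|<\eta$ implies $F(f)=b_N$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $3\eta\leq\min(\zeta,\frac1{20})$, and let $L$ be the image of $\gamma$. The map will send points near $L$ forwards, points somewhat further away backwards, and distant points to $b_0$. We suppress the argument $f$ of terms. When $\rho_i>0$, let $k_i\in\{0,\dots,N\}$ be such that $v_i=b_{k_i}$.

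\emph{The distance to $L$.} Let $\Delta_i$ be the squared distance from $f$ to the union of the segments from $v_i$ to $\nxt(v_i)$ and to $\prv(v_i)$. The minimum of a quadratic over $[0,1]$ is Lipschitz in its coefficients, which here are inner products. So $\Delta_i$ is a scalar term. We claim that
$$\Delta:=\min(9\eta^2,\ \Delta_0+1-\rho_0,\ \Delta_1+1-\rho_1)=\min(9\eta^2,\dist(f,L)^2).$$
If $\rho_i>0$, the two segments lie in $L$. If $\rho_i=0$, the corresponding entry is at least $1$. This proves `$\geq$'. For `$\leq$', suppose that $\dist(f,L)<3\eta$. Let $\gamma(t_0)$ be a nearest point, with $0\leq t_0\leq N$, and let $k^*$ be an integer nearest to $t_0$. By (Read), some $i$ has $\rho_i=1$ and $v_i=b_{k^*}$. Then $\Delta_i=\dist(f,L)^2$.

\emph{A position on $L$.} Define scalar terms
$$e_i=\rho_i\cdot\bigl([f,v_i]-\tfrac14\bigr)^+,\qquad \omega_i=\frac{e_i}{\max(e_0+e_1,\frac15)}.$$
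Suppose again that $\dist(f,L)<3\eta$. Since $[f,b_{k^*}]\geq\frac12-\frac1{20}$, we have $e_0+e_1\geq\frac15$ and so $\omega_0+\omega_1=1$. Call $k_i$ \emph{active} if $\omega_i>0$, and let $t=\sum_i\omega_ik_i$, omitting summands of weight zero. An active $k$ has $[f,b_k]>\frac14$, hence $[\gamma(t_0),b_k]>0$, hence $|t_0-k|<1$. So active indices differ by at most one, and
\begin{equation}\label{eq.active}
|t-k|<1\quad\text{and}\quad[f,b_k]>\tfrac14\qquad\text{for every active }k.
\end{equation}
The number $t$ is unbounded, but for active $k_i$ the difference $t-k_i$ is the value of the term
$$o_i=\sum_j\omega_j\,\bigl(1-[v_i,v_j]\bigr)\,\bigl[v_j,\ \nxt(v_i)-\prv(v_i)\bigr].$$
Let $v_i^{(l)}$ be $\nxt^l(v_i)$ for $l\geq0$ and $\prv^{-l}(v_i)$ for $l<0$. For a scalar term $\tau$ with values in $[-2,2]$, put
$$\Gamma_\tau=\clip\Bigl(\sum_i\omega_i\sum_{l=-3}^{3}\bigl(1-|o_i+\tau-l|\bigr)^+\,v_i^{(l)}\Bigr).$$
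By linear interpolation, $\Gamma_\tau=\gamma(t+\tau)$ whenever $\dist(f,L)<3\eta$.

\emph{The map.} Let $\tau$ be $2$ for $\Delta\leq\eta^2$ and $-2$ for $\Delta\geq4\eta^2$. Let $\beta$ be $0$ for $\Delta\leq4\eta^2$ and $1$ for $\Delta\geq9\eta^2$. Interpolate both linearly in $\Delta$, and put
$$F=\beta\,b_0+(1-\beta)\,\Gamma_\tau.$$
Suppose $\|F(f)-f\|<\eta$. By (\ref{eq.active}), if $\dist(f,L)<3\eta$ then $[F(f),b_k]>0$ for every active $k$. There are three cases.
\begin{itemize}
\item $\dist(f,L)\geq3\eta$ or $\eta\leq\dist(f,L)\leq2\eta$. Then $F(f)\in L$, so $\|F(f)-f\|\geq\eta$, a contradiction.
\item $2\eta<\dist(f,L)<3\eta$. Then $F(f)$ is a convex combination of $b_0$ and $\gamma(t-2)$. An active $k>0$ would have $t-2<k-1$, and so $[F(f),b_k]=0$. Hence only $0$ is active, $t=0$ and $F(f)=b_0\in L$, again a contradiction.
\item $\dist(f,L)<\eta$. Then $F(f)=\gamma(t+2)$. An active $k<N$ would have $t+2>k+1$, and so $[F(f),b_k]=0$. Hence $t=N$ and $F(f)=b_N$.
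\end{itemize}
Finally, for $f=b_N$ only $N$ is active and $\Delta=0$, so $F(b_N)=b_N$.
\end{proof}

\section{Computations as trails}
\label{sec.comp}

In this section we build a trail whose last vertex records a given computation. We first make the computation reversible, and then show how terms can read and check its record.

\subsection{Reversible machines}

\begin{definition}[Log-space sequence]
A \emph{log-space sequence} consists of polynomials $p_n\in\FF[\xi_0,\dots,\xi_{n-1}]$, $n\geq1$, of bounded degree, such that a deterministic Turing machine with input $1^n$ lists the monomials of $p_n$ in work space $O(\log n)$.
\end{definition}

It is convenient to use \emph{counter machines}. Such a machine is a deterministic flowchart with finitely many counters $u_1,u_2,\dots$, which take values in $\ZZ/n$ and start at $0$. An instruction increments a counter, decrements it, tests it for zero, halts, or prints $\prod_{j\in J}\xi_{u_j}$ for a specified set $J$. The empty product is $1$. We require that the machine halts for every $n$, and that its first instruction is not a halt. Its \emph{output} is the sum over $\FF$ of the printed monomials.

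Every log-space sequence is the output of a counter machine. This is the standard simulation of logarithmic space by bounded counters \citep[cf.][]{H72}. The work tape is stored in a fixed number of counters below $n$ and is accessed by doubling and halving. The indices of a monomial are loaded into counters before it is printed. Finitely many small $n$ are handled by a table.

A family of partial maps $\nu$ on $Q\times(\ZZ/n)^d$, with $Q$ finite, is \emph{local} if it obeys a rule of the following kind, the same for all $n$. The rule looks at $q$ and at which of the equations $u_j=-1$, $u_j=0$, $u_j=1$ hold. From this it decides whether $\nu(q,u)$ is defined and, if so, gives the new element of $Q$ and a vector in $\{-1,0,1\}^d$ to be added to $u$.

\begin{lemma}\label{le.rev}
For a counter machine with output $(p_n)$ there are a local family $\nu$, an element $c_0=(q_0,0)$, a set $Q_{\mathrm{pr}}\subseteq Q$ and sets $J(q)$ for $q\in Q_{\mathrm{pr}}$, such that for all $n$:
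\begin{itemize}
\item $\nu$ is injective and has no cycles, and $c_0$ is not in its range;
\item if $c_0,\dots,c_N$ is the maximal orbit of $c_0$, then the $Q$-component of $c_k$ determines $k\bmod 2$;
\item $p_n$ is the sum of $\prod_{j\in J(q)}\xi_{u_j}$ over all $(q,u)\in\{c_0,\dots,c_{N-1}\}$ with $q\in Q_{\mathrm{pr}}$.
\end{itemize}
Here $d$ is twice the number of counters of the machine.
\end{lemma}

\begin{proof}
Join each non-halting configuration to its successor by an edge. The component of the initial configuration contains a halting configuration, so it is a tree with that configuration as root.

A \emph{dart} is an edge together with one of its two ends. It is specified by a label and the counter values at that end, where the label consists of an arc of the flowchart and the choice of tail or head. Whether a label occurs at given counter values depends only on which counters are zero. Fix a cyclic order of the labels. Send each dart across its edge, and then on to the next dart in this order at the configuration reached. This is a local permutation of the darts. On a tree it is the Euler tour, which visits all darts in one cycle.

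Now add a parity bit and a clock. The clock has one digit in $\ZZ/n$ for each counter and one digit of fixed finite range, chosen so that it has more values than there are darts. The map $\nu$ moves the dart, flips the parity bit and adds one to the clock. It is undefined if the dart does not exist, if the dart sits at a halting configuration, or if the clock is at its maximum. Let $c_0$ be the outgoing dart of the initial configuration, with parity and clock zero. Then $\nu$ is local, and the first two claims are clear.

The orbit of $c_0$ is a walk in the tree from the initial configuration to the root. It crosses the edges of the actual computation an odd number of times, and all other edges an even number of times. Let $q\in Q_{\mathrm{pr}}$ if its label belongs to a printing instruction, and let $J(q)$ be the set of that instruction. Printing does not change the counters, so a crossing contributes the same monomial in either direction. The third claim follows.
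\end{proof}

From now on we use the source of Section~\ref{sec.lang} with this value of $d$.

\subsection{Reading polynomials}

A term \emph{produces} a Boolean function $p$ on a given input if its value is $(-1)^p$. If the value of $g$ depends only on the block $x$, then query modes, a product and an average give the term
$$(\ev_\pi g)(x,y)=\E_{z^1,\dots,z^{d+1}}\prod_{J\neq\emptyset}g\bigl(\pi(x,y)+z^J\bigr).$$

\begin{lemma}\label{le.ops}
From terms producing $p$ and $p'$ we can form, independently of $n$ and of the input:
\begin{enumerate}
\item terms producing $p+p'$ and $pp'$;
\item a term producing $p(\pi(x,y))$, if $p$ is a polynomial in $x$ of degree at most $d$;
\item terms producing $p$ with the track $x^j$ rotated cyclically by one position, in either direction;
\item a scalar term which is $1$ if $p$ vanishes identically and $0$ otherwise, if $p$ has degree at most $2d$.
\end{enumerate}
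There is also a term without variables which produces $x^1_0x^2_0\cdots x^d_0$.
\end{lemma}

\begin{proof}
For 1, choose $\varphi$ with the required values on $\{-1,1\}^2$. For 2, use $\ev_\pi$: derivatives of $p$ of order $d+1$ vanish, so $p(v)=\sum_{J\neq\emptyset}p(v+z^J)$ for all $v$ and $z^1,\dots,z^{d+1}$.

For 3, consider a delay mode for $j$, and the event that the first bit of the delayed track equals the last bit of the original track. This event is determined by the state. It has probability $\frac12$ given either word, and on it one track is the rotation of the other. Take $\chi$ to be twice its indicator. The two delay modes give the two directions.

For 4, a non-zero Boolean function of degree at most $2d$ equals $1$ with probability at least $2^{-2d}$. So we can take $(1-2^{2d}\Pr[p=1])^+$. The last term is $K_{\id,\chi}1$ for a suitable $\chi$, since the state records the first signals.
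\end{proof}

These operations are exact, but an arbitrary input need not produce a polynomial. To deal with this we use the low-degree test of \cite{AKKLR05}, in the following form.

\begin{quote}
For every $d$ and $\beta>0$ there is $\beta'>0$ such that the following holds for all $m$ and all $p:\FF^m\to\FF$. If $\sum_{J\subseteq\{1,\dots,d+1\}}p(x+z^J)=0$ with probability at least $1-\beta'$, for independent uniform $x,z^1,\dots,z^{d+1}$, then $p$ differs from some polynomial of degree at most $d$ on at most a fraction $\beta$ of $\FF^m$.
\end{quote}

(Their test is stated for polynomials without constant term. To obtain this form, fix a value of $x$ for which the probability is largest and apply it to $p(x+\cdot)+p(x)$.)

\begin{lemma}\label{le.dec}
There are $\zeta_0>0$, depending only on $d$, a scalar term $\rho$ with values in $[0,1]$ and a term $\dec$ such that for all $n$ and all $g:W_n\to[-1,1]$:
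\begin{itemize}
\item if $\rho(g)>0$, then $\dec(g)=(-1)^p$ for some polynomial $p$ in $x$ of degree at most $d$;
\item if $\|g-(-1)^p\|\leq\zeta_0$ for such a polynomial $p$, then $\rho(g)=1$ and $\dec(g)=(-1)^p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=2^{d+1}$, let $\bar g=\E[g\mid x]$, and let $\ev$ belong to the substitution $\pi(x,y)=x$. Put
$$\dec(g)=\clip(2\,\ev\,\bar g),\qquad Y(\bar g)=\E[\bar g\cdot\ev\,\bar g].$$
For fixed $x$, each point $x+z^J$ with $J\neq\emptyset$ is uniform. Hence $\|\bar g-(-1)^p\|_1\leq\frac1{2D}$ implies that $|\ev\,\bar g-(-1)^p|\leq\frac12$ everywhere, and so that $\dec(g)=(-1)^p$. Also, $Y$ is the mean of a product of $D$ values at uniform points, so it is $D$-Lipschitz in $L^1$ on functions bounded by $1$.

Suppose $Y(\bar g)>1-\zeta_1$, and let $g^*$ be the sign of $\bar g$, taken to be $1$ at zeros. Since $Y(\bar g)\leq\E|\bar g|$, we have $\|g^*-\bar g\|_1<\zeta_1$. Thus $Y(g^*)>1-(D+1)\zeta_1$. Now $(1+Y(g^*))/2$ is the probability that the Boolean function underlying $g^*$ passes the low-degree test. Fix a rational $\zeta_1\in(0,\frac1{4D}]$ so small that this forces $\|g^*-(-1)^p\|_1\leq\frac1{4D}$ for some $p$ of degree at most $d$. Then $\dec(g)=(-1)^p$.

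Let $\rho$ be $0$ when $Y(\bar g)\leq1-\zeta_1$, $1$ when $Y(\bar g)\geq1-\zeta_1/2$, and linear in between. The first claim has just been proved. The second holds with $\zeta_0=\zeta_1/(2D)$, since $Y((-1)^p)=1$.
\end{proof}

\subsection{The trail of a machine}

For $B\subseteq(\ZZ/n)^d$, define the multilinear form
$$\form B(x)=\sum_{u\in B}x^1_{u_1}\cdots x^d_{u_d}.$$
A set $H\subseteq Q\times(\ZZ/n)^d$ has sections $H_q$, and we represent it by the tuple $((-1)^{\form{H_q}})_{q\in Q}$. We write $+$ for the symmetric difference of sets.

\begin{lemma}\label{le.sets}
Under this representation, terms compute $\{c_0\}$, $H+H'$, $H\cap\dom\nu$, $\nu(H)$ and $\nu^{-1}(H)$, and they test whether $H$ is empty and whether it is a singleton. Terms also test whether a polynomial in $x$ of degree at most $d$ has the form $\form B$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{le.ops} throughout. The set $\{c_0\}$ is given by $x^1_0\cdots x^d_0$. Adding forms gives symmetric differences, and rotating $x^j$ translates $B$ by one in coordinate $j$. Substituting $(x^j_0,0,\dots,0)$ for $x^j$ restricts $B$ to $\{u\mid u_j=0\}$. Combining these, we can restrict $B$ to any Boolean combination of the equations $u_j=-1,0,1$. The domain of $\nu$ is a disjoint union of boundedly many such pieces, and on each of them $\nu$ is a translation together with a change of $q$. As $\nu$ is injective, their images are disjoint too. This gives $H\cap\dom\nu$, $\nu(H)$ and $\nu^{-1}(H)$.

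The set $B$ is empty iff $\form B=0$. Writing $x*y$ for the bitwise product, we have
$$|B|\leq1\quad\text{iff}\quad\form B(x*y)=\form B(x)\,\form B(y)\ \text{ identically}.$$
Indeed, the right-hand side has one multilinear monomial for each pair in $B\times B$, and the left-hand side has only those for the diagonal pairs. Applying these two tests to the sections decides whether $H$ is empty or a singleton. Finally, a function of $x$ has the form $\form B$ iff it is additive in each track $x^j$. This is tested by substituting $x^j+y^j$ and $y^j$ for $x^j$. All these identities have degree at most $2d$.
\end{proof}

The next lemma is the reason why a bounded number of checks can certify a computation of any length. Put $H^k=\{c_0,\dots,c_{k-1}\}$ and
$$X(H)=H+\nu(H)+\{c_0\}.$$

\begin{lemma}\label{le.valid}
We have $H\in\{H^0,\dots,H^N\}$ iff $H\subseteq\dom\nu$ and $X(H)$ is a singleton. Moreover $X(H^k)=\{c_k\}$.
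\end{lemma}

\begin{proof}
The graph of $\nu$ is a disjoint union of finite directed paths. Regard $H\subseteq\dom\nu$ as the set of edges leaving its elements. Then $H+\nu(H)$ consists of the two endpoints of each maximal stretch of consecutive edges of $H$. So $X(H)$ is a singleton iff there is no stretch, or there is exactly one and $c_0$ is an endpoint of it. Since $c_0$ has no predecessor, that stretch leads from $c_0$ to some $c_k$.
\end{proof}

\begin{proposition}\label{pr.machine}
For every counter machine with output $(p_n)$ there are a trail and terms $G^1,\dots,G^h$ such that, for all $n$, the term $G^j$ on input $b_N$ produces $p_n$ of the $j$th track.
\end{proposition}

\begin{proof}
An input has two \emph{banks} of coordinates, numbered $0$ and $1$. Each bank has one data coordinate and one tag for every $q\in Q$. In $b_k$, the bank $k\bmod2$ is filled as follows, and the other bank is zero.
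\begin{itemize}
\item The data coordinates hold the representation of $H^k$.
\item If $c_k=(q,u)$, the tag for $q$ is $(-1)^{x^1_{u_1}+\dots+x^d_{u_d}}$, and the other tags are zero.
\end{itemize}
The $c_k$ are distinct, and distinct characters are orthogonal. So $[b_k,b_l]$ has the required values.

There is a tuple of terms $\enc$ which turns the representation of $H^k$ into $b_k$. It computes $X(H^k)=\{(q,u)\}$ and finds $q$, and hence the bank, by emptiness tests. It obtains $x^j_{u_j}$ from $\form{\{u\}}$ by substituting the all-one track for every track other than $x^j$. We clip the result, so that $\enc$ always returns an input.

For (Start), we have $b_0=\enc(\emptyset)$. For (Step), recover $H=H^k$ from $b_k$ by adding the data coordinates of the two banks, and put
$$\nxt=\enc\bigl(H+(X(H)\cap\dom\nu)\bigr),\qquad \prv=\enc\bigl(H+\nu^{-1}(X(H))\bigr).$$
These formulas are also correct at the two ends of the trail.

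For an arbitrary input $f$, let $g_{i,q}=\clip(2f^{i,q})$, where $f^{i,q}$ is the data coordinate for $q$ in bank $i$. Let $v_i$ be $\enc$ applied to $(\dec(g_{i,q}))_{q}$. Let $\rho_i$ be the product of all $\rho(g_{i,q})$ and of the following tests, each cut off to $[0,1]$: the decoded tuple represents a set $H$; the set $H+(H\cap\dom\nu)$ is empty; and $X(H)$ is a singleton.

If $\rho_i>0$, the decoded functions are polynomials by Lemma~\ref{le.dec}. So the tests are exact, and Lemma~\ref{le.valid} gives (Sound). For (Read), put $\zeta=\zeta_0/2$ and $i=k\bmod2$. If $|t-k|\leq\frac12$, bank $i$ of $\gamma(t)$ is bank $i$ of $b_k$ times a factor in $[\frac12,1]$. So $\|f-\gamma(t)\|\leq\zeta$ puts each $g_{i,q}$ within $\zeta_0$ of $(-1)^{\form{H^k_q}}$. Then $\rho_i=1$ and $v_i=b_k$.

It remains to define $G$. For $q\in Q_{\mathrm{pr}}$, take the form $\form{H^N_q}$, substitute $x^1$ for the tracks with index in $J(q)$, and substitute the all-one track for the others. By Lemma~\ref{le.rev}, the sum of the results is $p_n(x^1)$. A copy mode which permutes the tracks replaces $x^1$ by any other track.
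\end{proof}

\section{What finite rules can force}
\label{sec.main}

We can now put the pieces together.

\subsection{Universality}

\begin{theorem}\label{th.univ}
Let $(p_n)$ be a log-space sequence of bounded degree, and let $\delta>0$. There are $\varepsilon>0$ and a game with alphabet $\Sigma=\FF^h$, in which each action determines a \emph{report} in $\FF^h$, such that:
\begin{itemize}
\item the signals of each player are independent and uniform on $\Sigma$;
\item for every $n$ and every profile with regret at most $\varepsilon$ in round $n$, each player's report in that round is, with probability at least $1-\delta$, the list of the values of $p_n$ on her $h$ tracks.
\end{itemize}
\end{theorem}

\begin{proof}
Take a counter machine with output $(p_n)$, the trail and the terms $G$ of Proposition~\ref{pr.machine}, and $F$ and $\eta$ from Lemma~\ref{le.trail}. Apply Lemma~\ref{le.impl}, and put $\kappa=C(\sqrt\varepsilon+\mu)$. A bit of the report is $1$ iff the corresponding coordinate of the estimate is negative. The first claim is (S1).

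Suppose that $\kappa<\eta$ and that the regret in round $n$ is at most $\varepsilon$. The input $f$ from Lemma~\ref{le.impl}(a) has $F(f)=b_N$ by Lemma~\ref{le.trail}, and so $\|f-b_N\|\leq\kappa$. If $C'$ is a Lipschitz constant for $G$, each player's estimate is within $(1+C')\kappa$ in $L^2$ of the value of $G(b_N)$ at her word. A wrong report requires a difference of at least $1$, so it has probability at most $(1+C')^2\kappa^2$. None of $C,C',\eta$ depends on $n$, $\mu$ or $\varepsilon$. It therefore suffices to choose $\varepsilon$ and $\mu$ small enough.
\end{proof}

Polynomials of degree zero already let us prescribe the payoffs.

\begin{corollary}\label{co.payoff}
Let $(t_n)$ be a sequence of bits computable from $1^n$ in space $O(\log n)$, and let $0<\delta<1$. There are a game and $\varepsilon>0$ such that, for every $T$, both payoffs in every $\varepsilon$-equilibrium of the $T$-round game are within $\delta$ of $\frac1T\sum_{n\leq T}t_n$. In particular, there is a game in which no choice of equilibria of the $T$-round games has convergent payoffs.
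\end{corollary}

\begin{proof}
Apply Theorem~\ref{th.univ} to $p_n=t_n$ and $\delta'=\delta/4$, obtaining $\varepsilon_0$. Replace $U_i$ by $\delta'U_i+(1-\delta')R$, where $R$ is the first bit of the opponent's report. A player cannot influence $R$, so regrets are multiplied by $\delta'$. In a round with regret at most $\delta'\varepsilon_0$, both expected rewards are within $2\delta'$ of $t_n$. For $\varepsilon=\delta'^2\varepsilon_0$, the other rounds form a fraction at most $2\delta'$, by (\ref{eq.sum}). For the last claim take $\delta<\frac12$ and $t_n=\lfloor\sqrt{\log_2n}\rfloor\bmod2$. The averages of this sequence have lower limit $0$ and upper limit $1$.
\end{proof}

\subsection{Almost perfect recall}

\begin{theorem}\label{th.recall}
For every $\delta\in(0,1)$ there are a game with $|\Sigma|\geq2$ and $\varepsilon>0$ such that the following holds for all $m\geq1$. Suppose that a profile has regret at most $\varepsilon$ in round $2m$, and that one of its strategies is implemented by a memory scheme $(M_n)$. Then some function $M_m\to\Sigma^m$ recovers all of that player's first $m$ signals from her memory state after round $m$, with probability at least $1-\delta$. In particular,
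$$|M_m|\geq(1-\delta)\,|\Sigma|^m.$$
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th.univ}, with error $\delta/4$, to
\begin{equation}\label{eq.ip}
p_n=\sum_{k<\lfloor n/2\rfloor}\xi_k\,\xi_{\lfloor n/2\rfloor+k}.
\end{equation}
Let $\mathbf u,\mathbf v\in\FF^{hm}$ be the player's signals in the first $m$ rounds and in the next $m$ rounds. Let $\sigma$ be her memory state after round $m$, and let $R$ be the sum of the bits of her report in round $2m$. Then $R=\mathbf u\cdot\mathbf v$ with probability at least $1-\delta/4$. Put
$$\Phi_\sigma(\mathbf v)=\E[(-1)^R\mid\sigma,\mathbf v],\qquad \widehat\Phi_\sigma(\mathbf u)=\E_{\mathbf v}\bigl[\Phi_\sigma(\mathbf v)(-1)^{\mathbf u\cdot\mathbf v}\bigr].$$
The vector $\mathbf v$ is uniform and independent of $(\mathbf u,\sigma)$. Given $(\sigma,\mathbf v)$, the bit $R$ is independent of $\mathbf u$. Hence
$$\E\,\widehat\Phi_\sigma(\mathbf u)=\E(-1)^{R+\mathbf u\cdot\mathbf v}\geq1-\delta/2.$$
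Since $\widehat\Phi_\sigma\leq1$, Markov's inequality gives $\widehat\Phi_\sigma(\mathbf u)>\frac12$ with probability at least $1-\delta$. For $\mathbf u\neq\mathbf u'$ we have
$$\widehat\Phi_\sigma(\mathbf u)+\widehat\Phi_\sigma(\mathbf u')\leq\E_{\mathbf v}\bigl|(-1)^{\mathbf u\cdot\mathbf v}+(-1)^{\mathbf u'\cdot\mathbf v}\bigr|=1.$$
So for each $\sigma$ at most one vector has $\widehat\Phi_\sigma>\frac12$, and we decode $\sigma$ as that vector when it exists. The decoder has at most $|M_m|$ values and $\mathbf u$ is uniform, which gives the bound on $|M_m|$.
\end{proof}

This answers the question of the introduction.

\begin{corollary}
In the game of Theorem~\ref{th.recall}, let $T\geq10$. In every $(\varepsilon/10)$-equilibrium of the $T$-round game, each player needs at least $(1-\delta)|\Sigma|^{T/4}$ memory states at some time. Hence, for every presentation and all sufficiently large $T$, no such equilibrium contains a strategy which is uniform for that presentation.
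\end{corollary}

\begin{proof}
There are at least $T/5$ even numbers $2m$ with $T/2<2m\leq T$. By (\ref{eq.sum}), one of these rounds has regret at most $\varepsilon$. Apply Theorem~\ref{th.recall} to it, and then Proposition~\ref{pr.uniform}.
\end{proof}

\begin{remark}
No fixed order of belief explains this need for memory. By (S2), its counterpart for player 2, and induction, a player's $k$th-order beliefs about the current state of the source depend only on her first $k+1$ and last $k+1$ signals. An automaton can thus keep track of any one level of the belief hierarchy exactly.
\end{remark}

\subsection{Undecidability}

Some games do admit a finite summary of their runs. Our last result shows that we cannot tell which.

\begin{theorem}\label{th.undec}
From a two-counter machine $\mathcal Z$ over $\mathbb N$ one can compute a game with rational probabilities and rewards, and a rational $\varepsilon>0$, such that:
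\begin{itemize}
\item if $\mathcal Z$ halts from zero counters, some pair of automata has regret at most $\varepsilon$ in every round;
\item otherwise, regret at most $\varepsilon$ in round $2m$ requires $|M_m|\geq\frac12|\Sigma|^m$ for both players, for all $m\geq1$.
\end{itemize}
So it is undecidable, given a game and $\varepsilon$, whether some finite-memory profile has regret at most $\varepsilon$ in every round.
\end{theorem}

\begin{proof}
We build a counter machine over $\ZZ/n$ with two phases. The first phase repeats the following: increment a third counter, pass to the second phase if it is now zero, and otherwise simulate one instruction of $\mathcal Z$, halting if $\mathcal Z$ does. The simulation is faithful, since fewer than $n$ instructions are simulated. The second phase resets the counters, prints (\ref{eq.ip}), and halts at an instruction of its own.

Construct the game as in Theorem~\ref{th.univ}, with error $\frac18$. Choose $\varepsilon$ first, and then $\mu$ so small that also $C\mu^2\leq\varepsilon$. This is effective. The number of counters does not depend on $\mathcal Z$, so the constants of Lemma~\ref{le.dec} are fixed. All functions $\varphi$ that we used are explicit, take rational values at rational points, and have computable bounds and Lipschitz constants on boxes.

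If $\mathcal Z$ does not halt, the output is (\ref{eq.ip}) for every $n$, and the proof of Theorem~\ref{th.recall} applies.

Suppose that $\mathcal Z$ halts. For large $n$ our machine then halts in the first phase, with a fixed value $\ell$ in the third counter. Consider any computation, from any configuration, which ends in this halting configuration. It never enters the second phase, so no increment of the third counter results in zero. It therefore has at most $\ell$ such increments, and its length is $O(\ell)$. Thus all counters in the tree of Lemma~\ref{le.rev} are within $O(\ell)$ of zero. Identifying such residues with integers, the tree and the orbit $c_0,\dots,c_N$ are the same for all large $n$.

Call a family of functions on $W_n$ \emph{marginal} if, for some $l$ and all large $n$, it is one fixed function of the first $l$ and last $l$ letters. We have just seen that the coordinates of $b_N$ are marginal. Pointwise functions preserve this property, and by (S2) so do the operators $K_{\lambda,\chi}$. Hence all subterms of $F$ and $G$ have marginal values on $b_N$. Since $F(b_N)=b_N$, Lemma~\ref{le.impl}(b) gives marginal strategies with regret at most $\varepsilon$ in all large rounds. In the finitely many other rounds the players use exact equilibria. Automata can implement these strategies.

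The last claim follows because halting is undecidable for two-counter machines \citep{M67}.
\end{proof}

\section{Conclusions and future work}
\label{sec.con}

In the framework of \cite{LW15}, perfect recall is an assumption about the players, separate from the rules. We have shown that finite rules, together with the requirement of approximate equilibrium, can force the recall of all signals with probability as close to one as we like. In such a game no finite rewriting of the rules makes uniform strategies adequate for long horizons. The reason is that the equilibrium conditions of a fixed finite game can carry out any log-space computation on $1^n$ in round $n$.

Several questions remain.
\begin{itemize}
\item Theorem~\ref{th.univ} gives a sufficient condition for a sequence of functions to be forced. Which sequences can be forced in general? In particular, can equilibrium play in a fixed game be computationally hard as a function of the history?
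\item Our players see neither the rewards nor each other's actions, which keeps the mode hidden. Does the lower bound survive when actions are public?
\item Our proofs use the independence of the players' lotteries. How much memory is needed for approximate correlated equilibria?
\end{itemize}

\end{document}
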